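# Sharp penalty bounds for the ADMM-based SQP method with freely varying Hessian approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

The ADMM-based SQP method of Liu and Jian minimizes $f(x)+g(y)$ subject to $Ax+By=b$. It lets both Hessian approximations change arbitrarily, provided the penalty parameter $\beta$ is large. We ask how large $\beta$ has to be. Suppose that $\nabla f$ and $\nabla g$ are Lipschitz with constants $\ell_f$ and $\ell_g$, that the objective is coercive on the feasible set, and that $BB^T\succeq\sigma_0I$. Suppose also that the regularized approximations are bounded and dominate the Lipschitz constants, those of the second block lying between $mI$ and $MI$. If $\beta\sigma_0>M+2\ell_g$, the iterates are bounded and cluster only at KKT points, and they converge when $f$ and $g$ are semialgebraic. For invertible $B$, the condition $\beta\sigma_0>\frac{11}{16}M+3\ell_g$ also suffices. Neither coefficient of $M$ can be lowered, even for strongly convex quadratic problems and periodic approximations. For every $m<M$, we also find the exact worst-case threshold in the limit $\ell_g\to0$.

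**Keywords:** Nonconvex optimization; SQP; ADMM; Variable metric; Penalty threshold; Kurdyka–Łojasiewicz property

## 1 Introduction

Many problems in signal processing and machine learning have the form

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b,\tag{1}$$

where $f:R^{n_1}\to R$ and $g:R^{n_2}\to R$ are smooth and possibly nonconvex. The alternating direction method of multipliers (ADMM) [1, 2] minimizes the augmented Lagrangian

$$\mathcal L_\beta(x,y,\lambda)=f(x)+g(y)-\lambda^T(Ax+By-b)+\frac\beta2\|Ax+By-b\|^2$$

in $x$ and then in $y$, and afterwards updates $\lambda$. Liu and Jian [3] combined it with sequential quadratic programming (SQP). They replace $f$ and $g$ by quadratic models with matrices $H_k^x$ and $H_k^y$, add Bregman distances, and perform one ADMM sweep per model, without a line search.

Their analysis assumes no relation between consecutive matrices. This is unusual. For convex problems, variable metric ADMM is normally analyzed under a summability condition on the changes of the metric [4–6], and enforcing that condition for BFGS matrices leads to damping or stopping the updates [5]. In [3] the freedom is paid for by the penalty. Let $BB^T\succeq\sigma_0I$, let $\ell_g$ be a Lipschitz constant of $\nabla g$, and let $m$ and $M$ be the lower and upper bounds used there for the regularized matrices of the $y$-block. The analysis of [3] requires

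$$\beta\sigma_0>\frac{4\,[M^2+(M+\ell_g)^2]}{m-\ell_g}.\tag{2}$$

The right-hand side exceeds $8(M+\ell_g)$ and grows with the condition number $M/m$. It stays large even when the objective has almost no curvature. This suggests the following question: *how much penalty do the changing Hessian approximations themselves require?*

Large penalties are standard in nonconvex ADMM [7, 8]. Themelis and Patrinos [9] obtained tight bounds for ADMM without proximal terms. The closest results with freely varying metrics are those of Boţ and Nguyen [10] and Yashtini [11], who also allow a nonsmooth first block. In our notation, with proximal matrices $P_k$ and a unit dual step, the condition for the linearized scheme in [10, Remark 2 of the first arXiv version] is

$$2P_k+\beta B^TB\succeq\Big(\ell_g+\frac{4M^2+6(M+\ell_g)^2}{\beta\sigma_0}\Big)I .$$

If $P_k$ ranges over $[mI,MI]$, this needs $\beta\sigma_0\ge5M^2/m$ when $B$ has a kernel. When $B$ is invertible and $m\ll M$, it needs roughly $\beta\sigma_0\ge\sqrt{10}\,M$. We know of no matching lower bounds for varying metrics.

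In this paper we work under Assumptions 1–3 below, which are implied by those of [3], and prove the following.

- The convergence conclusions of [3] hold if $\beta\sigma_0>M+2\ell_g$. For invertible $B$ they also hold if $\beta\sigma_0>\frac{11}{16}M+3\ell_g$. The ratio $M/m$ does not enter (Theorems 1 and 2).
- The coefficients $1$ and $\frac{11}{16}$ are optimal. The counterexamples are strongly convex quadratic problems, so the instability comes entirely from changing the matrices (Theorem 3).
- For every $m<M$, explicit numbers $\tau_{\rm row}$ and $\tau_{\rm inv}$ are the exact thresholds in the limit $\ell_g\to0$, for $B$ of full row rank and for invertible $B$, respectively (Theorems 1, 2 and 4). They coincide when $M\le9m$ and differ when $M/m$ is large.

All thresholds are worst cases over the problem data and the admissible matrix sequences. We do not claim that the coefficients of $\ell_g$ are optimal.

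Several tools are borrowed. Describing an unknown matrix by a quadratic inequality comes from robust control and was applied to optimization methods in [12]. Combining frequencies to show that such a description is exact goes back to [13], and rotating orbits were used as counterexamples in [14]. Comparing an iterate with a nearby feasible point follows [8], and the Kurdyka–Łojasiewicz (KL) argument follows [15].

Section 2 recalls the method and some preliminaries. Section 3 proves convergence, Sect. 4 proves sharpness, and Sect. 5 concludes.

**Notation.** We write $w=(x,y,\lambda)$, $\Delta x^k=x^k-x^{k-1}$ and similarly for $y$ and $\lambda$, and

$$r^k=Ax^k+By^k-b,\qquad \delta_k=\|\Delta x^k\|+\|\Delta y^k\|,\qquad \|x\|_H^2=x^THx.$$

The function $\mathcal L_0$ is the ordinary Lagrangian, and its critical points are the KKT points of (1). We identify $\mathbb C$ with $R^2$.

## 2 Preliminaries and the ADMM-based SQP method

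Semialgebraic functions have the KL property. We need only its uniformized form for smooth functions.

**Lemma 1** ([15, Lemma 6 and Theorem 3]) *Let $F$ be continuously differentiable and semialgebraic, and let $F=F^*$ on a compact set $\Omega$. Then there are $\epsilon,\eta>0$ and a continuous concave function $\varphi:[0,\eta)\to R_+$, with $\varphi(0)=0$ and $\varphi'>0$ on $(0,\eta)$, such that*

$$\varphi'(F(v)-F^*)\,\|\nabla F(v)\|\ge1$$

*whenever $d(v,\Omega)<\epsilon$ and $F^*<F(v)<F^*+\eta$.*

We also use two standard inequalities [16, Theorems 2.1.5 and 2.1.12]. Let $\chi$ be differentiable, and let $\chi-\frac a2\|\cdot\|^2$ and $\frac{a'}2\|\cdot\|^2-\chi$ be convex, where $0\le a\le a'$ and $a'>0$. For $d=y'-y$ and $q=\nabla\chi(y')-\nabla\chi(y)$,

$$(a+a')\langle q,d\rangle\ge\|q\|^2+aa'\|d\|^2,\tag{3}$$

$$\chi(y')-\chi(y)-\langle\nabla\chi(y),d\rangle\le\langle q,d\rangle-\frac{\|q\|^2}{2a'}.\tag{4}$$

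For a differentiable convex function $\phi$, let $\Delta_\phi(x,x')=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle$ be its Bregman distance.

**Algorithm 1** (ADMM-based SQP [3])

**Step 0.** Choose $w^0$, $\beta>0$ and strongly convex functions $\phi$, $\psi$. Set $k=0$.

**Step 1.** Choose symmetric matrices $H_k^x$, $H_k^y$ and compute

$$\begin{aligned}
x^{k+1}&=\arg\min_x\Big\{\langle\nabla f(x^k)-A^T\lambda^k,x\rangle+\tfrac12\|x-x^k\|^2_{H_k^x}+\tfrac\beta2\|Ax+By^k-b\|^2+\Delta_\phi(x,x^k)\Big\},\\
y^{k+1}&=\arg\min_y\Big\{\langle\nabla g(y^k)-B^T\lambda^k,y\rangle+\tfrac12\|y-y^k\|^2_{H_k^y}+\tfrac\beta2\|Ax^{k+1}+By-b\|^2+\Delta_\psi(y,y^k)\Big\},\\
\lambda^{k+1}&=\lambda^k-\beta r^{k+1}.
\end{aligned}$$

**Step 2.** Increase $k$ by one and return to Step 1.

For $k\ge1$, define

$$\begin{aligned}
s^k&=H_{k-1}^x\Delta x^k+\nabla\phi(x^k)-\nabla\phi(x^{k-1}),&u^k&=\nabla g(y^k)-\nabla g(y^{k-1}),\\
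p^k&=H_{k-1}^y\Delta y^k+\nabla\psi(y^k)-\nabla\psi(y^{k-1}),&e^k&=p^k-u^k,
\end{aligned}$$

and $D^k=g(y^k)-g(y^{k-1})-\langle\nabla g(y^{k-1}),\Delta y^k\rangle$. The optimality conditions and the multiplier update read

$$A^T\lambda^k=\nabla f(x^{k-1})+s^k-\beta A^TB\Delta y^k,\tag{5a}$$

$$B^T\lambda^k=\nabla g(y^{k-1})+p^k,\tag{5b}$$

$$\Delta\lambda^k=-\beta r^k.\tag{5c}$$

In particular,

$$B^T\Delta\lambda^{k+1}=p^{k+1}-p^k+u^k,\qquad k\ge1.\tag{6}$$

## 3 Convergence analysis

**Assumption 1**

(i) $BB^T\succeq\sigma_0I$ with $\sigma_0>0$.

(ii) $\phi$ and $\psi$ are strongly convex with moduli $\sigma_\phi,\sigma_\psi>0$.

(iii) $\nabla f,\nabla g,\nabla\phi,\nabla\psi$ are Lipschitz continuous with constants $\ell_f,\ell_g,\ell_\phi,\ell_\psi>0$.

**Assumption 2** The sequence $\{H_k^x\}$ is bounded, and there are constants $M\ge m\ge\ell_g$ such that, for all $k$,

$$H_k^x+\sigma_\phi I\succeq\ell_fI,\qquad H_k^y+\sigma_\psi I\succeq mI,\qquad H_k^y+\ell_\psi I\preceq MI.$$

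**Assumption 3** The function $f+g$ is coercive on the feasible set of (1).

Under these assumptions both subproblems are strongly convex, so (5) characterizes the iterates. Throughout, we put

$$K=\beta\sigma_0,\qquad c=\frac{M+m}2,\qquad\rho=\frac{M-m}2,\qquad N(p,d)=\|p-cd\|^2-\rho^2\|d\|^2 .$$

Equivalently, $N(p,d)=\|p\|^2-2c\langle p,d\rangle+mM\|d\|^2$.

Suppose $m<M$. For $K>0$ and $\kappa\ge1/(2c)$, define

$$\Theta=\kappa\Big(c+\frac{mM}K\Big),\qquad\Gamma(K,\kappa)=\kappa(K+c)-\kappa^2\rho^2-\frac34-\frac\Theta2-\frac1{8\Theta}.\tag{7}$$

Since $\Theta>\frac12$, the function $\Gamma(\cdot,\kappa)$ increases strictly from $-\infty$ to $+\infty$. Let $K_\kappa$ be its zero. With $\bar\kappa=(\sqrt M-\sqrt m)^{-2}$, set

$$\tau_{\rm inv}=\inf_{\kappa\ge1/(2c)}K_\kappa,\qquad\tau_{\rm row}=\inf_{1/(2c)\le\kappa\le\bar\kappa}K_\kappa .$$

We consider three alternative conditions on the penalty.

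**(C1)** $K>M+2\ell_g$.

**(C2)** $B$ is invertible and $K>\frac{11}{16}M+3\ell_g$.

**(C3)** $m<M$, and either $K>\tau_{\rm row}$, or $B$ is invertible and $K>\tau_{\rm inv}$. In addition $\ell_g\le\ell_0$, where $\ell_0>0$ is the constant in Lemma 5.

We begin with the inequalities satisfied by a single $y$-step.

**Lemma 2** *Suppose that Assumptions 1 and 2 hold. Let $k\ge1$, write $d=\Delta y^k$, and omit the index $k$ elsewhere. Then $N(p,d)\le0$, so that $m\|d\|\le\|p\|\le M\|d\|$. Moreover,*

$$\langle p,d\rangle-D\ge\frac{\|p\|^2+\|e\|^2}{2(M+\ell_g)}+\frac{\|u\|^2}{4\ell_g},\tag{8}$$

$$2\langle p,d\rangle-D\ge\frac{2\|p\|^2}{M+\ell_g}+\frac{\|u\|^2}{2\ell_g}.\tag{9}$$

*Proof* The vector $p$ is a gradient difference of $\chi=\frac12\|\cdot\|^2_{H_{k-1}^y}+\psi$. Inequality (3) with $(a,a')=(m,M)$ gives $N(p,d)\le0$.

Apply (3) to $\chi$ with $(a,a')=(\ell_g,M)$, and to $\chi-g$ with $(a,a')=(0,M+\ell_g)$. Since $M\ge\ell_g$, we obtain

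$$\langle p,d\rangle\ge\frac{\|p\|^2}{M+\ell_g}+\frac{\ell_g}2\|d\|^2,\qquad\langle e,d\rangle\ge\frac{\|e\|^2}{M+\ell_g}.\tag{10}$$

Inequality (4) for $g+\frac{\ell_g}2\|\cdot\|^2$, with $a'=2\ell_g$, gives

$$D\le\frac12\langle u,d\rangle+\frac{\ell_g}4\|d\|^2-\frac{\|u\|^2}{4\ell_g}.$$

Hence $\langle p,d\rangle-D\ge\frac12\langle p+e,d\rangle-\frac{\ell_g}4\|d\|^2+\|u\|^2/(4\ell_g)$, and (8) follows from (10). Finally, (9) follows from (10), $D\le\frac{\ell_g}2\|d\|^2$ and $\|u\|\le\ell_g\|d\|$. $\square$

The next estimate concerns the ordinary Lagrangian. The multiplier enters it through the two-step difference $\lambda^{k+1}-\lambda^{k-1}$.

**Lemma 3** *Suppose that Assumptions 1 and 2 hold. For $k\ge1$, put $d=\Delta y^{k+1}$ and $X=\beta^{-1}(\Delta\lambda^{k+1}-\Delta\lambda^k)+2Bd$. Then*

$$\begin{aligned}\mathcal L_0(w^{k+1})-\mathcal L_0(w^k)\le{}&-\frac{\ell_f}2\|\Delta x^{k+1}\|^2-\langle p^{k+1},d\rangle+D^{k+1}\\&-\frac\beta4\|X\|^2+\frac1{4\beta}\|\Delta\lambda^{k+1}+\Delta\lambda^k\|^2.\end{aligned}\tag{11}$$

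*Proof* Let $v=A\Delta x^{k+1}$. By the optimality condition, the $x$-step changes $\mathcal L_\beta$ by

$$f(x^{k+1})-f(x^k)-\langle\nabla f(x^k)+s^{k+1},\Delta x^{k+1}\rangle-\frac\beta2\|v\|^2\le-\frac{\ell_f}2\|\Delta x^{k+1}\|^2-\frac\beta2\|v\|^2.\tag{12}$$

By (5b), the $y$-step changes it by $D^{k+1}-\langle p^{k+1},d\rangle-\frac\beta2\|Bd\|^2$. The multiplier step changes it by $\beta\|r^{k+1}\|^2$.

Add the three changes and use $\mathcal L_0(w^k)=\mathcal L_\beta(w^k)-\frac\beta2\|r^k\|^2$. The terms containing $\beta$ become

$$\frac\beta2\big(\|r^{k+1}\|^2+\|r^k\|^2-\|v\|^2-\|Bd\|^2\big)=\frac\beta4\|r^{k+1}+r^k\|^2-\frac\beta4\|v-Bd\|^2,$$

by the parallelogram law and $r^{k+1}-r^k=v+Bd$. Since $v-Bd=-X$ by (5c), this is (11). $\square$

We use potential functions of the form

$$\hat{\mathcal L}(w,\zeta)=\mathcal L_0(w)+W(\zeta),\qquad\zeta^k=(p^k,p^{k-1},u^k,u^{k-1}),\qquad\hat{\mathcal L}_k=\hat{\mathcal L}(w^k,\zeta^k),$$

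where $W$ is a quadratic form. The aim is to choose $W$ and $a>0$ so that

$$\hat{\mathcal L}_{k+1}\le\hat{\mathcal L}_k-a\,\delta_{k+1}^2,\qquad k\ge2.\tag{13}$$

Since $\|p^{k+1}\|\ge m\|\Delta y^{k+1}\|$, it suffices to obtain a decrease proportional to $\|\Delta x^{k+1}\|^2+\|p^{k+1}\|^2$.

**Lemma 4** *Suppose that Assumptions 1 and 2 hold, together with (C1) or (C2). Then (13) holds for some $W$ and some $a>0$.*

*Proof* Suppose first that (C1) holds, and put $\theta=(M+2\ell_g)/K<1$. By (6),

$$B^T(\Delta\lambda^{k+1}+\Delta\lambda^k)=p^{k+1}+u^k-e^{k-1}.$$

The Cauchy–Schwarz inequality with the weights $2(M+\ell_g)$, $4\ell_g$, $2(M+\ell_g)$ gives

$$\frac1{4\beta}\|\Delta\lambda^{k+1}+\Delta\lambda^k\|^2\le\theta\Big[\frac{\|p^{k+1}\|^2+\|e^{k-1}\|^2}{2(M+\ell_g)}+\frac{\|u^k\|^2}{4\ell_g}\Big].$$

Take

$$W(\zeta^k)=\theta\Big[\frac{\|e^k\|^2+\|e^{k-1}\|^2}{2(M+\ell_g)}+\frac{\|u^k\|^2}{4\ell_g}\Big].$$

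By (11) and (8), $\hat{\mathcal L}_k-\hat{\mathcal L}_{k+1}$ is at least $\frac{\ell_f}2\|\Delta x^{k+1}\|^2$ plus $1-\theta$ times the right-hand side of (8) at index $k+1$. This proves (13).

Suppose next that (C2) holds. Put $\pi^k=B^{-T}p^k$ and $\upsilon^k=B^{-T}u^k$. In (11), use

$$-\frac\beta4\|X\|^2\le-\frac12\langle X,\pi^{k+1}\rangle+\frac1{4\beta}\|\pi^{k+1}\|^2.$$

Since $\langle Bd,\pi^{k+1}\rangle=\langle d,p^{k+1}\rangle$, we get

$$\mathcal L_0(w^{k+1})-\mathcal L_0(w^k)\le-\frac{\ell_f}2\|\Delta x^{k+1}\|^2-2\langle p^{k+1},d\rangle+D^{k+1}+\frac{Q}{4\beta},\tag{14}$$

where

$$Q=\|\Delta\lambda^{k+1}+\Delta\lambda^k\|^2-2\langle\Delta\lambda^{k+1}-\Delta\lambda^k,\pi^{k+1}\rangle+\|\pi^{k+1}\|^2 .$$

Write $(a_2,a_1,a_0)=(\pi^{k+1},\pi^k,\pi^{k-1})$. Substituting (6) gives

$$Q=\|a_0\|^2+4\langle a_2,a_1-a_0\rangle+4\langle a_2,\upsilon^{k-1}\rangle-2\langle a_0,\upsilon^k+\upsilon^{k-1}\rangle+\|\upsilon^k+\upsilon^{k-1}\|^2 .$$

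The first two terms equal

$$2\langle a_2,a_1\rangle-2\langle a_1,a_0\rangle+2\|a_2\|^2+\tfrac12\|a_1\|^2+3\|a_0\|^2-2\|a_2-\tfrac12a_1+a_0\|^2 .$$

By Young's inequality, for any $t>0$ the last three terms are at most

$$2t\|a_2\|^2+2t\|a_0\|^2+(2+1/t)\|\upsilon^k\|^2+(2+3/t)\|\upsilon^{k-1}\|^2 .$$

Define

$$T_k=-2\langle\pi^k,\pi^{k-1}\rangle+(\tfrac72+2t)\|\pi^k\|^2+(3+2t)\|\pi^{k-1}\|^2+(4+\tfrac4t)\|\upsilon^k\|^2+(2+\tfrac3t)\|\upsilon^{k-1}\|^2 .$$

The preceding estimates give

$$Q+T_{k+1}-T_k\le(\tfrac{11}2+4t)\|\pi^{k+1}\|^2+(4+\tfrac4t)\|\upsilon^{k+1}\|^2 .$$

Choose $t=4\ell_g/(M+\ell_g)$ and put $K'=\frac{11}{16}(M+\ell_g)+2\ell_g<K$. Then $\frac{11}2+4t=8K'/(M+\ell_g)$ and $4+\frac4t\le2K'/\ell_g$. Since $\|B^{-T}\|^2\le1/\sigma_0$,

$$\frac{Q+T_{k+1}-T_k}{4\beta}\le\frac{K'}K\Big[\frac{2\|p^{k+1}\|^2}{M+\ell_g}+\frac{\|u^{k+1}\|^2}{2\ell_g}\Big].$$

Together with (14) and (9), this proves (13) for $W(\zeta^k)=T_k/(4\beta)$. $\square$

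To treat (C3), we need an identity that will also be used in Sect. 4. For real numbers $d,a_2,a_1,a_0$, let

$$\Psi_K(d,a_2,a_1,a_0)=Kd^2+(2a_2-2a_1+a_0)d-\frac{(a_2-a_1)(a_1-a_0)}K+\kappa N(a_2,d).$$

Put $\Lambda=K+\kappa mM$, $J=(1-\kappa c)a_2-a_1+\frac12a_0$ and $\nu=1-1/(2\Theta)\in(0,1)$. Then there is a quadratic form $V_K$ on $R^2$ such that

$$\Psi_K=\frac1\Lambda\Big[(\Lambda d+J)^2+\frac\Theta2(a_2-\nu a_1+a_0)^2+\Gamma(K,\kappa)\,a_2^2\Big]+V_K(a_2,a_1)-V_K(a_1,a_0).\tag{15}$$

Indeed,

$$\Lambda\Psi_K-(\Lambda d+J)^2=\Lambda\kappa a_2^2-(\Theta+1-\kappa c)(a_2-a_1)(a_1-a_0)-J^2.$$

In this form, sum the coefficients of the monomials $a_ia_j$ with $|i-j|=2$, $1$ and $0$, respectively. The three sums are $\Theta$, $1-2\Theta$ and $\Gamma+\frac\Theta2(2+\nu^2)$. The form $\frac\Theta2(a_2-\nu a_1+a_0)^2+\Gamma a_2^2$ has the same sums. A form for which all three sums vanish can be written as $V(a_2,a_1)-V(a_1,a_0)$, and (15) follows.

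**Lemma 5** *Let $m<M$. If $K>\tau_{\rm row}$, there is $\ell_0>0$, depending only on $K,m,M$, such that Assumptions 1 and 2 with $\ell_g\le\ell_0$ imply (13) for some $W$ and some $a>0$. For invertible $B$, the same is true if $K>\tau_{\rm inv}$.*

*Proof* Choose $\kappa\ge1/(2c)$ with $\Gamma(K,\kappa)>0$. If $K>\tau_{\rm row}$, we can and do take $\kappa<\bar\kappa$.

Use coordinates in an orthonormal eigenbasis of $\beta B^TB$. Its eigenvalues $K_i$ lie in $\{0\}\cup[K,\infty)$. With $n^k=B^T\Delta\lambda^k$, inequality (11) becomes

$$\begin{aligned}\mathcal L_0(w^k)-\mathcal L_0(w^{k+1})\ge{}&\frac{\ell_f}2\|\Delta x^{k+1}\|^2-D^{k+1}+\langle p^{k+1},d\rangle\\&+\sum_{K_i>0}\Big[K_id_i^2+(n_i^{k+1}-n_i^k)d_i-\frac{n_i^{k+1}n_i^k}{K_i}\Big].\end{aligned}$$

Add $\kappa N(p^{k+1},d)\le0$ to the right-hand side and substitute (6).

We have $\|u^j\|\le(\ell_g/m)\|p^j\|$, $\|d\|\le\|p^{k+1}\|/m$ and $\ell_g\le m$. Therefore $D^{k+1}$ and the terms containing $u$ total at most

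$$C\ell_g\big(\|p^{k+1}\|^2+\|p^k\|^2+\|p^{k-1}\|^2\big)$$

in absolute value, where $C$ depends only on $K$ and $m$. Apart from the term in $\Delta x^{k+1}$, what remains is

$$\sum_{K_i>0}\Psi_{K_i}(d_i,p_i^{k+1},p_i^k,p_i^{k-1})+\sum_{K_i=0}\big[p_i^{k+1}d_i+\kappa N(p_i^{k+1},d_i)\big].$$

The ratio $\Gamma(K_i,\kappa)/(K_i+\kappa mM)$ is positive for $K_i\ge K$ and tends to $\kappa$ as $K_i\to\infty$. Hence it has a positive lower bound.

The second sum is empty when $B$ is invertible. Otherwise each of its terms is a positive definite form in $(p_i^{k+1},d_i)$, because $1/(2c)\le\kappa<\bar\kappa$ gives $0\le2\kappa c-1<2\kappa\sqrt{mM}$.

By (15), the two sums are thus at least

$$\epsilon\|p^{k+1}\|^2+\sum_{K_i>0}\big[V_{K_i}(p_i^{k+1},p_i^k)-V_{K_i}(p_i^k,p_i^{k-1})\big],$$

where $\epsilon>0$ depends only on $K,m,M$ and $\kappa$. Take $\ell_0=\epsilon/(6C)$ and

$$W(\zeta^k)=\sum_{K_i>0}V_{K_i}(p_i^k,p_i^{k-1})+C\ell_g\big(2\|p^k\|^2+\|p^{k-1}\|^2\big).$$

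Then $\hat{\mathcal L}_k-\hat{\mathcal L}_{k+1}\ge\frac{\ell_f}2\|\Delta x^{k+1}\|^2+\frac\epsilon2\|p^{k+1}\|^2$. $\square$

The ordinary Lagrangian need not be bounded below, so a lower bound for the potential requires an argument. We obtain one by continuing the run with a simpler method.

**Lemma 6** *Suppose that Assumptions 1–3 and one of (C1)–(C3) hold. Then, for all $j\ge2$,*

$$\hat{\mathcal L}_j\ge\inf\{f(x)+g(y):Ax+By=b\}>-\infty.$$

*Proof* Fix $j$ and let

$$\tilde g(y)=g(y^j)+\langle\nabla g(y^j),y-y^j\rangle+\frac{\ell_g}2\|y-y^j\|^2\ \ge\ g(y).$$

Keep the iterates up to index $j$. From then on, freeze $x=x^j$, replace $g$ by $\tilde g$, and define $y^{k+1}$ and $\lambda^{k+1}$ by (5b) and (5c) with $p^{k+1}=m\Delta y^{k+1}$.

The proofs of Lemmas 3–5 use only (5b), (5c), (6), (12), Lemma 2 and the Lipschitz bounds on $u^k$ and $D^k$. These remain valid for the continued sequence. Indeed, (12) is trivial, Lemma 2 holds with $\chi=\frac m2\|\cdot\|^2$, and $g$ and $\tilde g$ have the same value and gradient at $y^j$. So the potential is nonincreasing along the continuation.

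Let $(\bar y,\bar\lambda)$ be the KKT pair of $\min\{\tilde g(y):By=b-Ax^j\}$. For $k\ge j$, relations (5b) and (5c) give

$$\ell_g\|y^{k+1}-\bar y\|^2+(m-\ell_g)\langle\Delta y^{k+1},y^{k+1}-\bar y\rangle+\beta^{-1}\langle\Delta\lambda^{k+1},\lambda^{k+1}-\bar\lambda\rangle=0.$$

Hence $\frac{m-\ell_g}2\|y^k-\bar y\|^2+\frac1{2\beta}\|\lambda^k-\bar\lambda\|^2$ decreases by at least $\ell_g\|y^{k+1}-\bar y\|^2$ at each step. It follows that $y^k\to\bar y$, that $\{\lambda^k\}$ is bounded, and that $\zeta^k\to0$.

The potential therefore tends to $f(x^j)+\tilde g(\bar y)\ge f(x^j)+g(\bar y)$, and $(x^j,\bar y)$ is feasible. The infimum is finite by Assumption 3. $\square$

We can now prove global convergence.

**Theorem 1** *Suppose that Assumptions 1–3 and one of (C1)–(C3) hold. Then*

*(i) $\sum_k\|w^{k+1}-w^k\|^2<\infty$ and $\sum_k\|\nabla\mathcal L_0(w^k)\|^2<\infty$;*

*(ii) $\{w^k\}$ is bounded, and each of its cluster points is a KKT point of (1).*

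*Proof* (i) By (13) and Lemma 6, $\sum_k\delta_k^2<\infty$. Relations (5) and (6), together with Assumptions 1 and 2, give a constant $C$ such that

$$\|\Delta\lambda^k\|+\|\zeta^k\|+\|\nabla\mathcal L_0(w^k)\|\le C(\delta_k+\delta_{k-1}),\qquad k\ge2.\tag{16}$$

This proves (i).

(ii) Let $h^k=B^T(BB^T)^{-1}r^k$. Then $h^k\to0$, and $(x^k,y^k-h^k)$ is feasible. By (5b), $\langle\lambda^k,r^k\rangle=\langle\nabla g(y^k)+e^k,h^k\rangle$. Hence

$$f(x^k)+g(y^k-h^k)\le\mathcal L_0(w^k)+\langle e^k,h^k\rangle+\frac{\ell_g}2\|h^k\|^2\le\hat{\mathcal L}_2+o(1).$$

Assumption 3 shows that $\{(x^k,y^k)\}$ is bounded, and (5b) then bounds $\{\lambda^k\}$. By (i), $\nabla\mathcal L_0$ vanishes at every cluster point. $\square$

**Theorem 2** *In the setting of Theorem 1, suppose that $f$ and $g$ are semialgebraic. Then $\sum_k\|w^{k+1}-w^k\|<\infty$, and $\{w^k\}$ converges to a KKT point of (1).*

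*Proof* Let $\mathcal L^*=\lim_k\hat{\mathcal L}_k$. If $\hat{\mathcal L}_k=\mathcal L^*$ for some $k$, then (13) and (16) show that the sequence is eventually constant.

Otherwise, apply Lemma 1 to the semialgebraic function $\hat{\mathcal L}$ on the compact set of cluster points of $\{(w^k,\zeta^k)\}$, where it equals $\mathcal L^*$. By (16), $\|\nabla\hat{\mathcal L}(w^k,\zeta^k)\|\le C'(\delta_k+\delta_{k-1})$ for some $C'$. Put $\varphi_k=\varphi(\hat{\mathcal L}_k-\mathcal L^*)$. For large $k$, the concavity of $\varphi$ and (13) give

$$a\,\delta_{k+1}^2\le C'(\delta_k+\delta_{k-1})(\varphi_k-\varphi_{k+1}).$$

Therefore

$$\delta_{k+1}\le\frac14(\delta_k+\delta_{k-1})+\frac{C'}a(\varphi_k-\varphi_{k+1}).$$

Summation yields $\sum_k\delta_k<\infty$. The claim follows from (16) and Theorem 1. $\square$

## 4 Sharpness of the penalty conditions

We say that Algorithm 1 *fails for $(K,\ell_g,m,M)$* if there is an instance with the following properties:

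- Assumptions 1–3 hold with these constants and with $\beta\sigma_0=K$;
- $f,g,\phi,\psi$ are strongly convex quadratic forms, and $b=0$;
- the sequences $\{H_k^x\}$ and $\{H_k^y\}$ are periodic;
- $\{w^k\}$ is unbounded for every $w^0$ outside a proper subspace.

Divide $f,g,\phi,\psi,H_k^x,H_k^y$ by $K$, divide $A,B$ by $\sqrt{\sigma_0}$, and multiply $\lambda$ by $\sqrt{\sigma_0}/K$. This gives the same iteration with $\beta=\sigma_0=1$, and with $\ell_g,m,M$ divided by $K$. We use this normalization in the proofs.

For $p,d,z\in\mathbb C$ with $|z|=1$, put

$$E(z,p,d)=\operatorname{Re}\big[(p+d)\overline{(\xi^2p+d)}\big],\qquad\xi=1-\bar z.$$

The next lemma reduces the construction of a counterexample to two scalar inequalities.

**Lemma 7** *Let $0<\ell_g\le m\le M$. Suppose that $|z|=1$, $z\ne1$, $p,d\in\mathbb C$ and $p_0,d_0\in R$ satisfy*

$$E(z,p,d)+p_0d_0<0,\qquad N(p,d)+N(p_0,d_0)<0.\tag{17}$$

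*Then Algorithm 1 fails for $(1,\ell_g,m,M)$. If $p_0=d_0=0$, one can take $B=I$.*

*If instead $E(z,M,1)<0$, then it fails with $B=I$ and with $H_k^y$ equal to a fixed multiple of $I$.*

*Proof* We first record an elementary fact. If $\|q-cv\|\le\rho\|v\|$ and $v\ne0$, then some symmetric $P$ with $mI\preceq P\preceq MI$ satisfies $Pv=q$. Take

$$P=cI+\frac{\|q-cv\|}{\|v\|}S,$$

where $S$ is a symmetric orthogonal matrix that maps the direction of $v$ to that of $q-cv$. Applying this with the bounds $\mu$ and $M'$, for $M'$ large, shows that $\langle q,v\rangle>\mu\|v\|^2$ implies $Rv=q$ for some symmetric $R\succeq\mu I$.

*The problem.* Let $x,\lambda\in\mathbb C^2$, $y\in\mathbb C^3$, $A=I$ and $By=(y_1,y_2)$. For positive parameters $\mu,\epsilon,\eta$, let

$$f=\phi=\frac\mu2\|x\|^2,\qquad\psi=\frac\mu2\|y\|^2,\qquad g=\frac\epsilon2|y_2+\eta y_3|^2+\frac\mu2\|y\|^2 .$$

Let $|z_0|=1$ and $z_0\ne1$. Let $U$ act as $\operatorname{diag}(z,z_0)$ on $x$ and $\lambda$, and as $\operatorname{diag}(z,z_0,z_0)$ on $y$. The problem is invariant under $U$.

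*The orbit.* Put $Z=\alpha U$ with $\alpha\ge1$. Given vectors $\lambda^1$ and $\Delta y^1$, define

$$y^1=(I-Z^{-1})^{-1}\Delta y^1,\qquad x^1=-(I-Z^{-1})\lambda^1-By^1,\qquad w^k=Z^{k-1}w^1\quad(k\ge0).$$

Then (5c) holds for all $k\ge1$, and

$$\Delta x^1=-(I-Z^{-1})^2\lambda^1-B\Delta y^1,\qquad y^0=(Z-I)^{-1}\Delta y^1 .$$

At $k=1$, relations (5a) and (5b) require

$$s^1=\lambda^1+B\Delta y^1-\mu x^0,\qquad p^1=B^T\lambda^1-\nabla g(y^0).$$

Suppose that these vectors satisfy

$$\langle s^1,\Delta x^1\rangle>\mu\|\Delta x^1\|^2,\qquad N(p^1,\Delta y^1)<0.\tag{18}$$

Then there are symmetric matrices $R\succeq\mu I$ and $mI\preceq P\preceq MI$ with $R\Delta x^1=s^1$ and $P\Delta y^1=p^1$. Set

$$H_k^x=U^kRU^{-k}-\mu I,\qquad H_k^y=U^kPU^{-k}-\mu I .$$

By invariance, (5) holds for all $k\ge1$, so $\{w^k\}$ is a run of Algorithm 1. Assumptions 1–3 hold with $\ell_f=\mu$, provided $\epsilon(1+\eta^2)+\mu\le\ell_g$.

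*Choice of the parameters.* We first verify (18) in the limiting case $\mu=0$, $\alpha=1$. Put $G=-p_0/\eta$ and

$$\lambda^1=(p,\ G),\qquad\Delta y^1=\Big(d,\ -\eta d_0,\ d_0+\frac{(z_0-1)G}{\epsilon\eta}\Big).$$

Then $y_2^0+\eta y_3^0=G/\epsilon$. Hence $\nabla g(y^0)=(0,G,\eta G)$ and $p^1=(p,0,p_0)$. As $z_0\to1$,

$$\begin{aligned}\langle s^1,\Delta x^1\rangle&\to-E(z,p,d)-p_0d_0-\eta^2d_0^2,\\ N(p^1,\Delta y^1)&\to N(p,d)+N(p_0,d_0)+mM\eta^2d_0^2 .\end{aligned}$$

By (17), for small $\eta$ the first limit is positive and the second is negative. Fix such an $\eta$, then fix $\epsilon<\ell_g/(1+\eta^2)$, and then fix $z_0\ne1$ so close to $1$ that (18) holds.

Now keep $\lambda^1$ and $\Delta y^1$ fixed. The strict inequalities (18) persist when $z$ and $z_0$ are moved to nearby roots of unity, $\alpha$ is slightly larger than $1$, and $\mu$ is small and positive. The matrices are then periodic, and $\|w^k\|=\alpha^k\|w^0\|\to\infty$. The iteration is linear, so the initial points with bounded runs form a subspace, and this subspace is proper.

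If $p_0=d_0=0$, keep only the first complex coordinate of each variable, so that $B=I$. For the last assertion, do the same with $\Delta y^1=1$ and $\lambda^1=M+\mu y^0$. Then $p^1=M\Delta y^1$, and we can take $P=MI$. The first inequality in (18) follows from $E(z,M,1)<0$ by the same perturbation. $\square$

**Theorem 3** *Let $K,M>0$.*

*(i) If $K<M/2$, then Algorithm 1 fails for all $0<\ell_g\le m\le M$, with $B$ invertible and $H_k^y$ constant.*

*(ii) If $K<\frac{11}{16}M$, then it fails with $B$ invertible for all sufficiently small $m>0$ and all $\ell_g\in(0,m]$.*

*(iii) If $K<M$, then it fails for all sufficiently small $m>0$ and all $\ell_g\in(0,m]$.*

*Consequently, whatever the constant $C$, the condition $K>\gamma M+C\ell_g$ does not guarantee convergence if $\gamma<1$. For invertible $B$, it does not guarantee convergence if $\gamma<\frac{11}{16}$.*

*Proof* Normalize $K=1$.

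(i) Here $M>2$. For $z=e^{i\pi/3}$ we have $\operatorname{Re}\xi^2=-\frac12$. Hence $E(z,M,1)=(M+1)(1-M/2)<0$, and the last assertion of Lemma 7 applies.

(ii) Choose $t$ with $1<t<\frac{11}{16}M$, and take

$$z=\frac{1+i\sqrt{15}}4,\qquad d=1,\qquad p=t\,\frac{11+3i\sqrt{15}}{16},\qquad p_0=d_0=0.$$

Then $|p|=t$, $\operatorname{Re}\xi^2=-\frac38$ and $\operatorname{Re}(\xi^2p)=-\frac{21}{16}t$. Therefore

$$E(z,p,d)=1-\tfrac58t-\tfrac38t^2<0.$$

As $m\to0$, $N(p,d)$ tends to $t^2-\frac{11}{16}Mt<0$. Thus (17) holds for small $m$.

(iii) Take $z=i$, $d=1$ and $p=i$, so that $E(z,p,d)=-1$. Choose $t\in(1/M,1)$ and $p_0>0$ with $1+p_0^2<Mt$, and put $d_0=t/p_0$. Then $E(z,p,d)+p_0d_0=t-1<0$. As $m\to0$, $N(p,d)+N(p_0,d_0)$ tends to $1+p_0^2-Mt<0$. Again (17) holds for small $m$. $\square$

*Remark 1* Suppose that the matrices in any of these examples are frozen at one of their values. Algorithm 1 is then a proximal ADMM with positive semidefinite proximal matrices, applied to a strongly convex problem. It converges for every $\beta>0$ [17, Theorem B.1]. The divergence is therefore caused only by the change of matrices.

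*Remark 2* Example (iii) shows why the kernel of $B$ matters. A fast oscillation of period about four leaves slack in the descent inequality for $x$. The matrix $H_k^x$ uses this slack to push a slow mode uphill. The slow mode then descends along $\ker B$, and $H_k^y$ uses that descent to sustain the fast oscillation. Arbitrarily small curvature of $g$ is enough to close this loop.

Finally, we show that the thresholds in (C3) are exact for every $m<M$.

**Theorem 4** *Let $0<\ell_g\le m<M$. If $K<\tau_{\rm row}$, then Algorithm 1 fails for $(K,\ell_g,m,M)$. If $K<\tau_{\rm inv}$, then it fails with $B$ invertible.*

*Proof* Normalize $K=1$. This leaves $\Gamma$ unchanged if $\kappa$ is multiplied by the original value of $K$. By Theorem 3(i), we may assume $M\le2$.

Let $\mathcal I=[1/(2c),\bar\kappa]$ for the first assertion, and $\mathcal I=[1/(2c),\infty)$ for the second. By hypothesis,

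$$\gamma(\kappa):=\frac{\Gamma(1,\kappa)}{1+\kappa mM}<0\qquad\text{for all }\kappa\in\mathcal I .$$

Let $|z|=1$ and $d\in\mathbb C$. Apply (15) to the real and imaginary parts of $(d,a_2,a_1,a_0)=(d,1,\bar z,\bar z^2)$, and add the results. The terms in $V_1$ cancel, because $(a_1,a_0)=\bar z\,(a_2,a_1)$. Using $\xi^2=-|\xi|^2\bar z$, we obtain

$$E(z,1,d)+\kappa N(1,d)=\frac1\Lambda\Big[\Big|\Lambda d+\frac{1-2\kappa c+\xi^2}2\Big|^2+\frac\Theta2(2\operatorname{Re}z-\nu)^2\Big]+\gamma(\kappa).$$

For each $\kappa\ge1/(2c)$, both squares vanish at a point $(z_\kappa,d_\kappa)$ with $\operatorname{Im}z_\kappa>0$, which depends continuously on $\kappa$. Denote the values of $E$ and $N$ there by $E_\kappa$ and $N_\kappa$. Then

$$\gamma(\kappa')\le E_\kappa+\kappa'N_\kappa\qquad\text{for all }\kappa'\ge1/(2c),$$

with equality at $\kappa'=\kappa$. Since $\gamma$ is smooth, $\gamma'(\kappa)=N_\kappa$.

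At $\kappa=1/(2c)$ we have $d_\kappa=-\xi^2/(2\Lambda)$. Since $-\operatorname{Re}\xi^2=2\operatorname{Re}z\,(1-\operatorname{Re}z)\le\frac12$ and $\Lambda>1$, it follows that $\operatorname{Re}d_\kappa\le\frac14$. Hence $N_\kappa\ge1-c/2>0$ at this endpoint. Also, $\gamma(\kappa)\to-\infty$ as $\kappa\to\infty$. So $\gamma$ attains its maximum over $\mathcal I$ at some $\kappa>1/(2c)$, and there are two cases.

Suppose first that $N_\kappa=0$. Then $E_\kappa=\gamma(\kappa)<0$. The set $\{d:N(1,d)\le0\}$ is a disc of positive radius. Moving $d_\kappa$ slightly into its interior gives (17) with $p=1$ and $p_0=d_0=0$.

Suppose next that $N_\kappa\ne0$. This can happen only for the first assertion, and then $\kappa=\bar\kappa$ and $N_\kappa>0$. Since $E_\kappa+\bar\kappa N_\kappa<0$, we can choose $d_0>0$ and $p_0=\sqrt{mM}\,d_0$ such that

$$\bar\kappa N_\kappa<p_0d_0<-E_\kappa .$$

A direct calculation gives $N(p_0,d_0)=-p_0d_0/\bar\kappa$. Hence (17) holds with $(z,p,d)=(z_\kappa,1,d_\kappa)$.

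In both cases Lemma 7 completes the proof. $\square$

**Corollary 1** *For $0<m<M$,*

$$\frac M2\le\tau_{\rm inv}\le\tau_{\rm row}\le M,\qquad\tau_{\rm inv}\le\frac{11}{16}M .$$

*As $m/M\to0$, we have $\tau_{\rm row}/M\to1$ and $\tau_{\rm inv}/M\to\frac{11}{16}$. If $M\le9m$, then $\tau_{\rm row}=\tau_{\rm inv}$.*

*Proof* The upper bounds follow by comparing Theorem 4 with Theorem 1 under (C1) and (C2), for small $\ell_g$. The lower bound and the limits follow by comparing Theorem 3 with Theorem 1 under (C3).

For the last claim, fix $K$. Since $\Theta/\kappa>\rho$, for $\kappa\ge1/\rho$ we have

$$\frac\partial{\partial\kappa}\frac{\Gamma(K,\kappa)}\kappa=-\rho^2+\frac3{4\kappa^2}+\frac1{4\kappa^2\Theta}<0 .$$

So values $\kappa>1/\rho$ can be omitted from the definition of $\tau_{\rm inv}$. Finally, $1/\rho\le\bar\kappa$ is equivalent to $M\le9m$. $\square$

## 5 Conclusions

Under Assumptions 1–3, freely changing Hessian approximations force the ADMM-based SQP method to use, in the worst case, a penalty proportional to their size. The additional factor $M/m$ in (2) is unnecessary. The optimal coefficient of $M$ is $1$ when $B$ has full row rank and $\frac{11}{16}$ when $B$ is invertible, and strongly convex quadratic problems already require these values. In the limit $\ell_g\to0$, formula (7) gives the exact threshold for every $m<M$.

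We have not determined the exact threshold for a fixed positive $\ell_g$, nor the behavior when $\beta\sigma_0$ equals $\tau_{\rm row}$ or $\tau_{\rm inv}$. It also remains open how much smaller the penalty can be when the matrices come from a specific quasi-Newton formula.
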